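\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\fP}{\mathscr{P}}
\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ave}[1]{\langle #1\rangle}

\begin{document}

\title{Entropically regularized neural nets in the mean-field regime:\\
A short proof that the F\"ollmer drift is optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit a theorem of Tzen and Raginsky on infinitely wide two-layer neural nets whose weights are produced by a controlled Brownian motion. It says that control energy plus $L^2$ risk is minimized by an explicit F\"ollmer drift, that this drift steers the weights to the unique minimizer of an entropic free energy, and that the two optimal values agree. We give a short, self-contained proof, which includes the construction of the minimizer. Its tools are the contraction principle, one application of It\^o's formula, and completion of squares. It needs no compactness argument, Girsanov transformation, Fokker--Planck equation, or McKean--Vlasov control theory. The proof works for every temperature and time horizon, requires less smoothness than the original, and gives the excess cost of every admissible control exactly.
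\end{abstract}

\section{Introduction}

Since the work of \citet{barron1993}, it has been standard to regard a wide two-layer neural net as a discretization of an integral
\begin{align}\label{eq:net}
  \hat f_\mu(x) = \int_{\Reals^d} \sigma(x;w)\,\mu(\dif w),
\end{align}
in which $\sigma$ is an activation function and $\mu$ is a probability law on the weights. Fitting a target $f$ then becomes a convex problem in $\mu$. With an entropy penalty added, the problem has a unique solution $\mu^\star$, characterized by a \emph{Boltzmann fixed-point condition} \citep{mei2018,hu2019}. \citet{tzen2020} gave this static problem a dynamic counterpart, in which the weights follow a Brownian motion with a drift and one pays for the energy of the drift and for the risk of the terminal law. Their main result (Theorem~3 there, which rests on the first part of their Theorem~1) identifies the optimal control as the drift of \citet{follmer1985} for $\mu^\star$.

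The original proof obtains $\mu^\star$ by weak compactness, shows that its density is positive, and then derives the fixed-point condition by local perturbations. It goes on to restrict to Markov controls, invoke the forward-backward system of McKean--Vlasov control \citep{carmona2018}, take the marginals of the controlled process from \citet{daipra1991}, and evaluate the cost by F\"ollmer's entropy formula. We know of two other routes. One can combine Proposition~2.5 of \citet{hu2019} with Proposition~1 and Theorem~12 of \citet{lehec2013}. This is quick to cite, but the work is then inside those results: compactness and the first variation of entropy in one paper; Girsanov's theorem, martingale representation, and the Yamada--Watanabe theorem in the other. Closest in outline to our proof is that of \citet{ouyang2026}, who treat far more general dynamics under stronger smoothness assumptions. They freeze the law in the cost, solve the resulting ordinary control problem, and conclude by convexity, as we do. Their fixed point comes from the Schauder--Tychonoff theorem on a set of path laws, supported by regularity and stability estimates for Hamilton--Jacobi--Bellman equations.

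In this paper, we prove the theorem from scratch and without this machinery. Both parts of the argument come from differentiating a Gibbs measure with respect to its potential. The individual devices are known, and we credit them next. Our contribution is to combine them into a complete elementary proof.

In the static part (Theorem~\ref{thm:static}), we solve the fixed-point condition first and deduce optimality afterwards. The unknown is the output $\hat f_\mu$ of the net, which lives in a Hilbert space. In this variable the derivative of the fixed-point map is a negative multiple of a covariance operator, so a damped version of the map is a contraction at every temperature. Damping of this kind goes back to \citet{zarantonello1960}. Here it amounts to gradient descent on the dual of a maximum entropy problem \citep{altun2006,nitanda2022}, and also to a discrete form of entropic fictitious play \citep{chen2023,nitanda2023}.

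In the dynamic part (Theorem~\ref{thm:dynamic}), we use the classical verification computation for the logarithmic transform \citep{fleming1978,borell2000}. The same computation determines the terminal law: one perturbs the terminal cost while keeping the control fixed. We take this envelope argument from \citet[Lemma~11 and Theorem~12]{barashkov2021}, who apply it in quantum field theory, starting from the formula of \citet{boue1998}.

The whole proof is in Section~\ref{sec:main}. Section~\ref{sec:consequences} recovers the optimal path-space measure and the remaining estimates in Theorem~1 of \citet{tzen2020}. One of those estimates contains a misprint, which we correct; it plays no role in the main theorem. We do not revisit their results on transport maps and Langevin dynamics.

\section{Problem setup}

Fix a Borel probability measure $\pi$ on $\Reals^p$, a target $f:\Reals^p\to\Reals$, and an activation function $\sigma:\Reals^p\times\Reals^d\to\Reals$, both bounded and Borel. Let $\ave{\cdot,\cdot}$ and $\|\cdot\|$ be the inner product and norm of $L^2(\pi)$, and put $\sigma_w:=\sigma(\cdot;w)$. By Fubini's theorem, the net \eqref{eq:net} satisfies
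\begin{align}\label{eq:fubini}
  \ave{b,\hat f_\mu}=\int\ave{b,\sigma_w}\,\mu(\dif w),\qquad b\in L^2(\pi).
\end{align}
Its \emph{risk} is $R(\mu):=\|\hat f_\mu-f\|^2$. With $\tilde f(w):=-\ave{f,\sigma_w}$ and $K(w,w'):=\ave{\sigma_w,\sigma_{w'}}$, its \emph{potential} is
\begin{align}\label{eq:Psi}
  \Psi(w;\mu):=\tilde f(w)+\int K(w,w')\,\mu(\dif w')=\ave{\hat f_\mu-f,\sigma_w}.
\end{align}

Fix $\beta,T>0$, and let $\gamma_T$ be the Gaussian law $N(0,TI_d)$. The static problem is to minimize the \emph{free energy}
\begin{align*}
  F_{\beta,T}(\mu):=\frac12R(\mu)+\frac1\beta D(\mu\|\gamma_T),
\end{align*}
where $D$ is relative entropy. For the dynamic problem, let $B$ be a standard $d$-dimensional Brownian motion on any filtered probability space satisfying the usual conditions. A control is \emph{admissible} if it is a progressively measurable $\Reals^d$-valued process $u$ with $\E\int_0^T|u_t|^2\dif t<\infty$. We wish to minimize, over all such controls,
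\begin{align*}
  J_{\beta,T}(u):=\frac12\E\int_0^T|u_t|^2\,\dif t+\frac\beta2R(\mu^u_T),
  \qquad W^u_t:=\int_0^tu_s\,\dif s+B_t,\quad \mu^u_T:=\Law(W^u_T).
\end{align*}
This problem is of McKean--Vlasov type because $R$ is nonlinear in the terminal law.

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, and $\nabla$ and $\Delta$ for the gradient and Laplacian in the weights. The Borel probability measures on $\Reals^d$ form the set $\fP(\Reals^d)$. Those with finite second moment $M_2^2(\mu):=\int|w|^2\mu(\dif w)$ form the set $\fP_2(\Reals^d)$, which carries the quadratic Wasserstein distance $\Wass_2$.

\section{The free energy minimization problem}\label{sec:main}

To a bounded Borel function $g:\Reals^d\to\Reals$ we associate a number and a Gibbs probability measure,
\begin{align*}
  \Lambda(g):=-\log\int e^{-g}\,\dif\gamma_T,\qquad
  \dif\nu_g:=e^{\Lambda(g)-g}\,\dif\gamma_T.
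\end{align*}
Since $\log(\dif\nu_g/\dif\gamma_T)=\Lambda(g)-g$ is bounded, every $\mu\in\fP(\Reals^d)$ satisfies
\begin{align}\label{eq:gibbs}
  D(\mu\|\gamma_T)+\int g\,\dif\mu=\Lambda(g)+D(\mu\|\nu_g),
\end{align}
where both sides may be $+\infty$. For bounded Borel $\varphi$ and $\psi$, differentiation under the integral sign gives
\begin{align}\label{eq:derivs}
  \frac{\dif}{\dif\varepsilon}\Lambda(g+\varepsilon\varphi)=\int\varphi\,\dif\nu_{g+\varepsilon\varphi},
  \qquad
  \frac{\dif}{\dif\varepsilon}\int\psi\,\dif\nu_{g+\varepsilon\varphi}=-\Cov_{\nu_{g+\varepsilon\varphi}}(\varphi,\psi).
\end{align}

\subsection{The static formulation: a damped fixed-point map}

We use two assumptions, the second of which enters only in the dynamic part.

\begin{assumption}\label{as:bounded}
$|f|\le\kappa_1$ and $|\sigma|\le\kappa_1$ everywhere.
\end{assumption}

\begin{assumption}\label{as:lip}
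The functions $\tilde f$ and $K(\cdot,w')$, $w'\in\Reals^d$, are $\kappa_2$-Lipschitz.
\end{assumption}

\noindent
Both follow from the assumptions of \citet{tzen2020}, who also require $\nabla\sigma$ to be subgaussian under $\pi$, and $\nabla\tilde f$ and $\nabla K$ to be $\kappa_2$-Lipschitz.

\begin{theorem}\label{thm:static}
Under Assumption~\ref{as:bounded}, $F_{\beta,T}$ has a unique minimizer $\mu^\star$ in $\fP(\Reals^d)$. It satisfies the Boltzmann fixed-point condition
\begin{align}\label{eq:boltzmann}
  \mu^\star(\dif w)=\frac1{Z^\star}\exp\big(-\beta\Psi(w;\mu^\star)\big)\,\gamma_T(\dif w),
\end{align}
where $Z^\star$ is a normalizing constant.
\end{theorem}

\begin{proof}
For $a\in L^2(\pi)$, let $g_a(w):=\beta\ave{a-f,\sigma_w}$, a bounded Borel function, and let $\mu_a:=\nu_{g_a}$. By \eqref{eq:Psi}, $\mu_a$ satisfies \eqref{eq:boltzmann} as soon as $\hat f_{\mu_a}=a$, that is, as soon as $a$ is a fixed point of
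\begin{align*}
  S(a):=\frac{La+\hat f_{\mu_a}}{L+1},\qquad L:=\beta\kappa_1^2.
\end{align*}
For $b,c\in L^2(\pi)$, equation \eqref{eq:fubini} and the second formula in \eqref{eq:derivs} give
\begin{align*}
  (L+1)\frac{\dif}{\dif\varepsilon}\ave{c,S(a+\varepsilon b)}
  =L\ave{b,c}-\beta\,\Cov_{w\sim\mu_{a+\varepsilon b}}\big(\ave{b,\sigma_w},\ave{c,\sigma_w}\big)=:Q(b,c).
\end{align*}
The bilinear form $Q$ is symmetric, and $0\le Q(b,b)\le L\|b\|^2$ because $|\ave{b,\sigma_w}|\le\kappa_1\|b\|$. By Cauchy--Schwarz, $|Q(b,c)|\le L\|b\|\|c\|$. Integrating over $\varepsilon\in[0,1]$ and taking the supremum over $\|c\|\le1$, we get
\begin{align*}
  \|S(a+b)-S(a)\|\le\frac L{L+1}\|b\|.
\end{align*}
By the contraction principle $S$ has a fixed point $a$, and $\mu^\star:=\mu_a$ satisfies \eqref{eq:boltzmann}.

Now put $g:=\beta\Psi(\cdot;\mu^\star)$, so that $\mu^\star=\nu_g$. Expand the square $R(\mu)=\|(\hat f_{\mu^\star}-f)+(\hat f_\mu-\hat f_{\mu^\star})\|^2$, using \eqref{eq:fubini} and \eqref{eq:Psi} for the cross term. With $C:=\frac\beta2R(\mu^\star)-\int g\,\dif\mu^\star$, the result is
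\begin{align}\label{eq:square}
  \frac\beta2R(\mu)=C+\int g\,\dif\mu+\frac\beta2\|\hat f_\mu-\hat f_{\mu^\star}\|^2,\qquad \mu\in\fP(\Reals^d).
\end{align}
Adding $D(\mu\|\gamma_T)$ and applying \eqref{eq:gibbs} yields
\begin{align}\label{eq:static_gap}
  \beta F_{\beta,T}(\mu)=C+\Lambda(g)+D(\mu\|\mu^\star)+\frac\beta2\|\hat f_\mu-\hat f_{\mu^\star}\|^2.
\end{align}
The last two terms are nonnegative, and their sum vanishes exactly when $\mu=\mu^\star$. Hence $\mu^\star$ is the unique minimizer, and
\begin{equation}\label{eq:value}
  \beta F_{\beta,T}(\mu^\star)=C+\Lambda(g).\qedhere
\end{equation}
\end{proof}

Identity \eqref{eq:static_gap} is the exact form, for quadratic risk, of the bound $\beta F_{\beta,T}(\mu)-\beta F_{\beta,T}(\mu^\star)\ge D(\mu\|\mu^\star)$ of \citet{nitanda2022} and \citet{chizat2022}.

\subsection{The dynamic formulation: control with a fixed terminal cost}

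We next need an analogue of \eqref{eq:gibbs} in which control energy takes the place of relative entropy.

\begin{lemma}\label{lm:control}
Let $g:\Reals^d\to\Reals$ be bounded and $\ell$-Lipschitz, and let $V(w,t):=-\log\E\,e^{-g(w+B_{T-t})}$. Then $|\nabla V|\le\ell$ on $\Reals^d\times[0,T)$, and every admissible $u$ satisfies
\begin{align}\label{eq:ito}
  \frac12\E\int_0^T|u_t|^2\,\dif t+\int g\,\dif\mu^u_T
  =\Lambda(g)+\frac12\E\int_0^T|u_t+\nabla V(W^u_t,t)|^2\,\dif t.
\end{align}
Moreover, the equation $\dif W_t=-\nabla V(W_t,t)\,\dif t+\dif B_t$, $W_0=0$, has a pathwise unique strong solution on $[0,T]$, and $\Law(W_T)=\nu_g$.
\end{lemma}

\begin{proof}
The function $V$ is bounded and continuous on $\Reals^d\times[0,T]$, with $V(\cdot,T)=g$ and $V(0,0)=\Lambda(g)$. For $t<T$, the Gaussian convolution $e^{-V(\cdot,t)}=e^{-g}*\gamma_{T-t}$ is smooth in $(w,t)$ and solves the backward heat equation, so
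\begin{align*}
  \partial_tV+\tfrac12\Delta V=\tfrac12|\nabla V|^2.
\end{align*}
From $g(w+z)\le g(w'+z)+\ell|w-w'|$ we get $V(w,t)\le V(w',t)+\ell|w-w'|$, whence $|\nabla V|\le\ell$. For $t<T$, It\^o's formula gives, with $\nabla V$ evaluated at $(W^u_t,t)$,
\begin{align*}
  \dif V(W^u_t,t)
  &=\big(\tfrac12|\nabla V|^2+u_t\cdot\nabla V\big)\dif t+\nabla V\cdot\dif B_t\\
  &=\big(\tfrac12|u_t+\nabla V|^2-\tfrac12|u_t|^2\big)\dif t+\nabla V\cdot\dif B_t.
\end{align*}
The stochastic integral has a bounded integrand, hence mean zero. Integrate over $[0,t]$, take expectations, and let $t\uparrow T$ by dominated convergence. This proves \eqref{eq:ito}.

The drift $-\nabla V$ is bounded and locally Lipschitz on $\Reals^d\times[0,T)$, so Picard iteration gives a pathwise unique strong solution $W$ on $[0,T)$. Since the drift is bounded, $W$ extends continuously to time $T$, and $W=W^v$ for the admissible control $v_t:=-\nabla V(W_t,t)$ (with $v_T:=0$, say).

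To find the law of $W_T$, let $\varphi$ be bounded and Lipschitz, and let $\varepsilon\in\Reals$. Apply \eqref{eq:ito} twice to this same control $v$: first with terminal cost $g+\varepsilon\varphi$, dropping the nonnegative last term, and then with terminal cost $g$, for which the last term is zero. We obtain
\begin{align*}
  \Lambda(g+\varepsilon\varphi)
  \le\frac12\E\int_0^T|v_t|^2\,\dif t+\E\,g(W_T)+\varepsilon\,\E\,\varphi(W_T)
  =\Lambda(g)+\varepsilon\,\E\,\varphi(W_T).
\end{align*}
This holds for $\varepsilon$ of either sign, with equality at $\varepsilon=0$, so the two ends have the same derivative there. By the first formula in \eqref{eq:derivs}, $\int\varphi\,\dif\nu_g=\E\,\varphi(W_T)$. Bounded Lipschitz functions determine a probability measure, so $\Law(W_T)=\nu_g$.
\end{proof}

\subsection{Solution of the McKean--Vlasov problem}

We can now prove Theorem~3 of \citet{tzen2020}, together with a formula for the cost of an arbitrary control.

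\begin{theorem}\label{thm:dynamic}
Let Assumptions~\ref{as:bounded} and~\ref{as:lip} hold, let $\mu^\star$ be the minimizer of $F_{\beta,T}$, and set
\begin{align*}
  V^\star(w,t):=-\log\E\big[\exp\big(-\beta\Psi(B_T;\mu^\star)\big)\,\big|\,B_t=w\big]
  =-\log\E\,e^{-\beta\Psi(w+B_{T-t};\mu^\star)}.
\end{align*}
Then the equation
\begin{align}\label{eq:sde}
  \dif W_t=-\nabla V^\star(W_t,t)\,\dif t+\dif B_t,\qquad W_0=0,\quad t\in[0,T],
\end{align}
has a unique strong solution, and $\Law(W_T)=\mu^\star$. The control $u^\star_t:=-\nabla V^\star(W_t,t)$ is the only optimal control, up to $\dif t\otimes\dif\mathbf{P}$-null sets, and
\begin{align*}
  \inf_uJ_{\beta,T}(u)=J_{\beta,T}(u^\star)=\beta F_{\beta,T}(\mu^\star).
\end{align*}
More precisely, every admissible $u$ satisfies
\begin{align}\label{eq:dynamic_gap}
  J_{\beta,T}(u)=\beta F_{\beta,T}(\mu^\star)
  +\frac12\E\int_0^T|u_t+\nabla V^\star(W^u_t,t)|^2\,\dif t
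  +\frac\beta2\|\hat f_{\mu^u_T}-\hat f_{\mu^\star}\|^2.
\end{align}
\end{theorem}

\begin{proof}
By \eqref{eq:Psi}, the function $g=\beta\Psi(\cdot;\mu^\star)$ is bounded and $2\beta\kappa_2$-Lipschitz. Lemma~\ref{lm:control} therefore applies, with $V=V^\star$ and, by \eqref{eq:boltzmann}, $\nu_g=\mu^\star$. It shows that \eqref{eq:sde} is well posed, that $|u^\star_t|\le2\beta\kappa_2$, and that $\Law(W_T)=\mu^\star$.

Take $\mu=\mu^u_T$ in \eqref{eq:square} and add $\frac12\E\int_0^T|u_t|^2\dif t$ to both sides. By \eqref{eq:ito} and \eqref{eq:value}, the result is \eqref{eq:dynamic_gap}. Its last two terms are nonnegative and vanish at $u^\star$, which gives optimality and the optimal value. If $u$ is any optimal control, then \eqref{eq:dynamic_gap} forces $u_t=-\nabla V^\star(W^u_t,t)$ almost everywhere. Thus $W^u$ solves \eqref{eq:sde}, so $W^u=W$ and $u=u^\star$ almost everywhere.
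\end{proof}

Since $e^{-\beta\Psi(\cdot;\mu^\star)}$ is a constant multiple of $\dif\mu^\star/\dif\gamma_T$, the drift in \eqref{eq:sde} is by definition the F\"ollmer drift of $\mu^\star$. The proof of the main theorem is now complete.

\section{Further properties of the minimizer}\label{sec:consequences}

\subsection{Entropy, transport, and risk bounds}

Parts 2--4 of Theorem~1 of \citet{tzen2020} follow with explicit constants. For part~3, the bound on the drift replaces the log-Sobolev and Talagrand inequalities, in the manner of \citet{lehec2013}. For parts 2 and~4 we keep the original arguments, the former of which is due to \citet{mei2018}.

\begin{corollary}\label{cor:bounds}
Under Assumptions~\ref{as:bounded} and~\ref{as:lip}:
\begin{enumerate}
\item $D(\mu^\star\|\gamma_T)\le2\kappa_2^2\beta^2T$ and $\Wass_2^2(\mu^\star,\gamma_T)\le4\kappa_2^2\beta^2T^2$.
\item If $f=\hat f_{\mu^\circ}$ for some $\mu^\circ\in\fP(\Reals^d)$, then $R(\mu^\star)\le\frac2\beta D(\mu^\circ\|\gamma_T)$.
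\item If $\tilde f$ and $K$ have $\kappa_2$-Lipschitz gradients on $\Reals^d$ and $\Reals^{2d}$, respectively, then
\begin{align}\label{eq:risk}
  R(\mu^\star)\le2F_{\beta,T}(\mu^\star)
  \le\inf_{\mu\in\fP_2(\Reals^d)}\Big[R(\mu)+\frac{M_2^2(\mu)}{\beta T}\Big]+\frac d\beta\log(1+2\kappa_2\beta T).
\end{align}
\end{enumerate}
\end{corollary}

\begin{proof}
Subtracting $\frac\beta2R(\mu^\star)$ from $J_{\beta,T}(u^\star)=\beta F_{\beta,T}(\mu^\star)$ leaves $\frac12\E\int_0^T|u^\star_t|^2\dif t=D(\mu^\star\|\gamma_T)$. Also, $(W_T,B_T)$ is a coupling of $\mu^\star$ and $\gamma_T$, with $W_T-B_T=\int_0^Tu^\star_t\,\dif t$. Both bounds in the first item now follow from $|u^\star_t|\le2\beta\kappa_2$. The second item is the inequality $R(\mu^\star)\le2F_{\beta,T}(\mu^\star)\le2F_{\beta,T}(\mu^\circ)$.

For the third, let $\mu\in\fP_2(\Reals^d)$ and $\varepsilon>0$. If $h:\Reals^n\to\Reals$ has a $\kappa_2$-Lipschitz gradient and $G\sim N(0,\varepsilon I_n)$, then $\E\,h(z+G)\le h(z)+\kappa_2\varepsilon n/2$ by Taylor's formula. Since $R(\mu)=\|f\|^2+2\int\tilde f\,\dif\mu+\int K\,\dif(\mu\otimes\mu)$, this gives $R(\mu*\gamma_\varepsilon)\le R(\mu)+2\kappa_2\varepsilon d$. By convexity of relative entropy,
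\begin{align*}
  D(\mu*\gamma_\varepsilon\|\gamma_T)\le\int D\big(N(w,\varepsilon I_d)\,\|\,\gamma_T\big)\,\mu(\dif w)
  =\frac{M_2^2(\mu)}{2T}+\frac d2\Big(\frac\varepsilon T-1+\log\frac T\varepsilon\Big).
\end{align*}
Insert these bounds in $F_{\beta,T}(\mu^\star)\le F_{\beta,T}(\mu*\gamma_\varepsilon)$ and take $\varepsilon=T/(1+2\kappa_2\beta T)$.
\end{proof}

In \citet{tzen2020}, the logarithm in \eqref{eq:risk} is printed with the coefficient $d/(\beta T)$, although the proof there also yields $d/\beta$. For $T\le1$, \eqref{eq:risk} implies the printed bound. For large $T$ the printed bound can fail, as Appendix~\ref{app:example} shows.

\subsection{The optimal measure on path space}

Let $\boldsymbol\gamma$ be the Wiener measure on $C([0,T];\Reals^d)$. For a probability measure $\boldsymbol\mu$ on this space, let $\mu_T$ be its marginal at time $T$.

\begin{corollary}
Under Assumptions~\ref{as:bounded} and~\ref{as:lip}, the law of the solution of \eqref{eq:sde} has density $\omega\mapsto\frac{\dif\mu^\star}{\dif\gamma_T}(\omega(T))$ with respect to $\boldsymbol\gamma$. It is the unique minimizer of $\boldsymbol\mu\mapsto\frac12R(\mu_T)+\frac1\beta D(\boldsymbol\mu\|\boldsymbol\gamma)$.
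\end{corollary}

\begin{proof}
By pathwise uniqueness, $W$ is Markov. Fix $0\le s<t\le T$ and $w\in\Reals^d$, and apply Lemma~\ref{lm:control} with horizon $t-s$ and terminal cost $V^\star(w+\cdot,t)$. By the semigroup property of Gaussian convolution, the function $V$ of the lemma is then $V^\star(w+\cdot,s+\cdot)$. So, given $W_s=w$, the law of $W_t$ has density $e^{V^\star(w,s)-V^\star(\cdot,t)}$ with respect to $N(w,(t-s)I_d)$. Along any partition of $[0,T]$, these factors telescope to $e^{V^\star(0,0)-V^\star(\omega(T),T)}=\frac{\dif\mu^\star}{\dif\gamma_T}(\omega(T))$. This identifies all finite-dimensional distributions and proves the first claim. For the second, \eqref{eq:gibbs} holds on path space with $\boldsymbol\gamma$ in place of $\gamma_T$ and $g(\omega(T))$ in place of $g$. Hence so does \eqref{eq:static_gap}, with $D(\boldsymbol\mu\|\Law(W))$ in place of $D(\mu\|\mu^\star)$.
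\end{proof}

\appendix

\section{The coefficient in the risk bound}\label{app:example}

Take $p=d=\beta=1$, let $\pi$ be uniform on $\{-1,1\}$, and let $f(x)=\operatorname{sgn}x$ and $\sigma(x;w)=\operatorname{sgn}(x)\cos w$. Then $\tilde f(w)=-\cos w$ and $K(w,w')=\cos w\cos w'$, so all the assumptions of \citet{tzen2020} hold with absolute constants. Since $R(\delta_0)=M_2^2(\delta_0)=0$, a bound of the form \eqref{eq:risk} with coefficient $d/(\beta T)$ would force $R(\mu^\star)\to0$ as $T\to\infty$. But $|\Psi|\le2$, so \eqref{eq:boltzmann} gives $\dif\mu^\star/\dif\gamma_T\ge e^{-4}$, and
\begin{align*}
  \sqrt{R(\mu^\star)}=\int(1-\cos w)\,\mu^\star(\dif w)\ge e^{-4}\big(1-e^{-T/2}\big),
\end{align*}
which does not tend to zero.

\end{document}
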